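# Approximate solvability of variational inequalities on all bounded convex sets: a dichotomy for affine and control-type mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which mappings on an infinite-dimensional real Hilbert space have approximate solutions of the variational inequality on every nonempty bounded closed convex set. A continuous affine mapping has this property exactly when its linear part is self-adjoint, or is monotone up to a compact operator. We prove the corresponding dichotomy for smooth completely continuous perturbations of bounded linear operators and of $C^1$ Lipschitz superposition operators, a class that arises in optimal control. Outside the two cases, no algorithm, even a randomized one, reaches every prescribed accuracy on all compact convex subsets of every ball with a number of projections independent of the set. For Lipschitz superposition operators on $L^2$, the inertial Tseng algorithm of Tan and Qin, with a small initial step, finds approximate solutions on all bounded closed convex sets whenever any method does. The proofs rest on a gradient field that loses all its approximate solutions under a linear perturbation of rank one.

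**Keywords:** Variational inequality; Tseng's extragradient method; approximate solution; projection complexity; optimal control problem

**MSC:** 47J20; 47H05; 47H10; 65K15; 49J40

## 1. Introduction

This paper concerns the limits of iterative methods for variational inequalities in infinite dimensions. Throughout, $H$ is an infinite-dimensional real Hilbert space, and a *feasible set* is a nonempty, bounded, closed and convex set. Given such a set $C$ and a mapping $\mathcal A:H\to H$, the problem reads
$$
\text{find } x^*\in C \text{ with } \langle \mathcal Ax^*,y-x^*\rangle\ge 0\quad\text{for all } y\in C. \tag{VIP}
$$
Its solutions are the zeros of the residual $r_C(x)=\|x-P_C(x-\mathcal Ax)\|$, where $P_C$ is the metric projection. We call $\mathcal A$ *approximately solvable* if $\inf_H r_C=0$ for every feasible set $C$.

The following classes will be used. The mapping $\mathcal A$ is:

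1. *monotone* if $\langle \mathcal Ax-\mathcal Ay,x-y\rangle\ge0$ for all $x,y$;
2. *pseudomonotone* if $\langle \mathcal Ax,y-x\rangle\ge0$ implies $\langle \mathcal Ay,y-x\rangle\ge0$;
3. a *gradient* if $\mathcal A=\nabla\Phi$ for some function $\Phi$, which need not be convex;
4. *completely continuous* if $x_n\rightharpoonup x$ implies $\mathcal Ax_n\to\mathcal Ax$.

The basic scheme for (VIP) is
$$
x_{n+1}=P_C(x_n-\gamma\mathcal Ax_n). \tag{PGM}
$$
Korpelevich [13] and Tseng [19] added a correction step in order to treat all monotone Lipschitz mappings. Tan and Qin [18] combined Tseng's step with inertia and viscosity:
$$
\left\{\begin{aligned}
&s_n=x_n+\delta_n(x_n-x_{n-1}),\qquad y_n=P_C(s_n-\gamma_n\mathcal As_n),\\
&z_n=y_n-\gamma_n(\mathcal Ay_n-\mathcal As_n),\qquad x_{n+1}=\varphi_nf(z_n)+(1-\varphi_n)z_n,\\
&\gamma_{n+1}=\min\{\gamma_n,\ \phi\|s_n-y_n\|/\|\mathcal As_n-\mathcal Ay_n\|\}.
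\end{aligned}\right. \tag{ViTEGM}
$$
Here $f$ is a contraction, $\phi,\varphi_n\in(0,1)$, $\varphi_n\to0$, $\sum\varphi_n=\infty$ and $\|s_n-x_n\|\le\epsilon_n=o(\varphi_n)$. The step is left unchanged when the denominator vanishes. They proved norm convergence when $\mathcal A$ is Lipschitz, pseudomonotone and sequentially weakly continuous and a solution exists. They also applied the method to optimal control.

Much work seeks to weaken the assumption on $\mathcal A$ further, usually through Minty-type conditions [2, 12, 17]. There are also examples on which the extragradient method fails [1, 9]. Such results do not say how far the assumption can be weakened if *every* algorithm is allowed.

Two classical theories supply approximately solvable mappings. Monotonicity combined with compactness gives exact solutions [5, 10]. A potential gives approximate solutions by Ekeland's principle [7], with no compactness.

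In the other direction, Frasca and Villani [8] found affine problems on a ball with no exact solution. The closest earlier results are those of Nowak [16], Benyamini and Sternfeld [3] and Lin and Sternfeld [14], which yield Lipschitz self-mappings of noncompact convex sets with no approximate fixed points. Hirsch, Papadimitriou and Vavasis [11] proved related query lower bounds in finite dimensions. In these works the set is given and a bad mapping is constructed. To classify mappings, one has to take the mapping as given and construct the set.

We carry out such a construction and obtain three results.

1. **A local obstruction (Theorem 3.1).** Let $\mathcal A$ be Lipschitz, and Fréchet differentiable at one point $p$ with $\mathcal Ap\ne0$. Suppose that the derivative is neither monotone up to a compact operator nor symmetric on $(\mathcal Ap)^\perp$. Then $\mathcal A$ is not approximately solvable.
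2. **A dichotomy for all algorithms (Theorem 3.2).** For the mappings described by (C1)–(C3) below, the two classical theories account for all approximately solvable mappings. They also account for all cases in which the number of projections can be bounded independently of the feasible set inside a given ball.
3. **Completeness of (ViTEGM) (Corollary 3.2).** For Lipschitz superposition operators on $L^2$, this algorithm with a small initial step gives $\liminf r_C(x_n)=0$ on all feasible sets exactly when the operator is approximately solvable.

Section 2 collects the tools, and Section 3 contains the construction and the main theorems. Section 4 treats optimal control problems, and Section 5 concludes.

## 2. Preliminaries

We write $N_C(y)$ for the normal cone of $C$ at $y$, and $\mathbb B_R$ for the closed ball of radius $R$ about $0$. The least value of the gap function is
$$
\Gamma(C,\mathcal A)=\inf_{x\in C}\ \sup_{y\in C}\ \langle\mathcal Ax,x-y\rangle\ge0 .
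$$
Two facts follow from the definition.

- **(G1)** $|\Gamma(C,\mathcal A)-\Gamma(C,\mathcal A_1)|\le\operatorname{diam}(C)\sup_{x\in C}\|\mathcal Ax-\mathcal A_1x\|$.
- **(G2)** Let $Q$ be a feasible set in a Hilbert space $Y$, and let $S:Y\to H$ be bounded and linear. Then $p+S(Q)$ is weakly compact and convex, hence feasible, and $\Gamma(p+S(Q),\mathcal A)=\Gamma(Q,S^*\mathcal A(p+S\,\cdot))$.

**Lemma 2.1.** *Let $C$ be a feasible set.*

1. *If $\mathcal A$ is $L$-Lipschitz on $H$, then $r_C$ is $(2+L)$-Lipschitz. Moreover, for $s\in H$, $\gamma>0$ and $y=P_C(s-\gamma\mathcal As)$,*
$$
r_C(y)\le(L+1/\gamma)\|s-y\|,\qquad \Gamma(C,\mathcal A)\le(1+L)\operatorname{diam}(C)\,r_C(s).
$$
2. *If $\mathcal A$ is Lipschitz on $C$ and $\Gamma(C,\mathcal A)=0$, then there are $y_n\in C$ and $\nu_n\in N_C(y_n)$ with $\mathcal Ay_n+\nu_n\to0$.*

*Proof.* The Lipschitz bound holds because $P_C$ is nonexpansive. The vector $\nu=(s-y)/\gamma-\mathcal As$ lies in $N_C(y)$, and $\|\mathcal Ay+\nu\|\le(L+1/\gamma)\|s-y\|$. Since $y=P_C(y+\nu)$, we have $r_C(y)\le\|\mathcal Ay+\nu\|$. Also $\langle\mathcal Ay,y-c\rangle\le\|\mathcal Ay+\nu\|\operatorname{diam}C$ for $c\in C$. Taking $\gamma=1$ completes (1).

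If $s\in C$ and $\gamma=1$, the projection inequality gives $\|s-y\|^2\le\langle\mathcal As,s-y\rangle$. Applying this to a minimizing sequence for $\Gamma$ proves (2). ∎

We call $\mathcal A$ *essentially negative at $p$* if it is Lipschitz near $p$, has a bounded linear Gâteaux derivative $D$ at $p$, and there are $c>0$ and a closed infinite-dimensional subspace $E$ such that:

- **(E1)** $\langle Dz,z\rangle\le-c\|z\|^2$ for all $z\in E$;
- **(E2)** for each finite-dimensional subspace $Z$, the quotients $(\mathcal A(p+\lambda z)-\mathcal Ap)/\lambda$ tend to $Dz$ as $\lambda\downarrow0$, uniformly on bounded subsets of $E+Z$.

Condition (E2) is automatic for a Fréchet derivative.

**Lemma 2.2.**

1. *A bounded linear operator $D$ that is not the sum of a monotone and a compact linear operator satisfies (E1) for some $c$ and $E$.*
2. *Essential negativity at $p$ is preserved by adding a Lipschitz, completely continuous mapping $\mathcal K$ that is Fréchet differentiable at $p$.*

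*Proof.* (1) Consider the spectral subspace of $(D+D^*)/2$ for $(-\infty,-c]$. If it were finite-dimensional for every $c>0$, the negative part of $(D+D^*)/2$ would be compact, contrary to the hypothesis.

(2) The difference quotients of $\mathcal K$ map the unit ball to compact sets and converge uniformly there. Hence $\mathcal K'(p)$ is compact. Replace $E$ by a closed subspace of finite codimension in $E$ on which $\mathcal K'(p)$ has norm at most $c/2$. ∎

For an interval $I\subset(0,1)$, let $\omega_1^I,\omega_2^I,\dots$ be its Rademacher functions, extended by zero. They take the values $\pm1$ on $I$, have mean zero and are independent on $I$.

**Lemma 2.3.** *Let $B:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz, and put $(\mathcal Mu)(t)=B(u(t))$ on $L^2(0,1;\mathbb R^d)$. Suppose that $B$ is differentiable at $p(t)$ for almost every $t$. Suppose also that $p=b$ on an interval $I$, where $\langle B'(b)\xi,\xi\rangle<0$ for a unit vector $\xi$. Then $\mathcal M$ is essentially negative at $p$, with $(Dz)(t)=B'(p(t))z(t)$.*

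*Proof.* Put
$$
\eta(t,s)=\sup_{0<|y|\le s}\frac{|B(p(t)+y)-B(p(t))-B'(p(t))y|}{|y|}\le2L .
$$
For every $a>0$,
$$
\Big\|\frac{\mathcal M(p+\lambda z)-\mathcal Mp}{\lambda}-Dz\Big\|^2\le4L^2\int_{\{|z|>a\}}|z|^2\,dt+a^2\int_0^1\eta(t,\lambda a)^2\,dt .
$$
The last integral tends to zero with $\lambda$. So the quotients converge uniformly on any set over which $|z|^2$ is uniformly integrable. In particular, $D$ is the Gâteaux derivative.

Let $E$ be the closed span of the functions $\omega_n^I\xi$. Then (E1) holds. Expanding the fourth power gives $\int|z|^4\le3\|z\|^4/|I|$ on $E$. A bounded subset of $E+Z$ lies in the sum of a bounded subset of $E$ and a bounded subset of $Z$, and the latter is dominated by a single $L^2$ function. This gives uniform integrability, and hence (E2). ∎

Finally, an *$N$-projection algorithm* chooses query points $x_1,\dots,x_N$ and then an output $\hat x$. Each is a measurable function of a random seed and of the earlier answers $P_Cx_j$. These functions may depend on $\mathcal A$ in any way, but not on $C$. Evaluations of $\mathcal A$ are therefore free.

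## 3. Main results

We first construct one problem with no approximate solutions, and then show that a copy of it lies inside every mapping with two local properties. The resulting dichotomy is proved for $\mathcal A=\mathcal M+\mathcal K$ under the following assumptions.

- **(C1)** Either (i) $\mathcal M$ is a bounded linear operator on $H$, or (ii) $H=L^2(0,1;\mathbb R^d)$ and $(\mathcal Mu)(t)=B(u(t))$, where $B:\mathbb R^d\to\mathbb R^d$ is $C^1$ with bounded derivative.
- **(C2)** The mapping $\mathcal K:H\to H$ is Lipschitz and completely continuous.
- **(C3)** The mapping $\mathcal K$ is Fréchet differentiable, and $u_n\rightharpoonup u$ implies $\|\mathcal K'(u_n)-\mathcal K'(u)\|\to0$.

Let $X=\ell^2$, with orthonormal basis $e_0,e_1,\dots$. The first lemma deforms $\frac12\|x\|^2$ back to itself in such a way that the almost critical points split into two separated groups. One group contains the initial minimizer, and the other contains the final one.

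**Lemma 3.1.** *There are $\rho>0$ and functions $\Psi:X\times[0,7]\to\mathbb R$ and $\Theta:X\times[0,7]\to[0,1]$ with the following properties.*

1. *The functions $\Psi(x,k)-\frac12\|x\|^2$ and $\Theta(x,k)$ have bounded Lipschitz gradients in $(x,k)$, and the first vanishes for $\|x\|\ge12$.*
2. *If $\|\nabla_x\Psi(x,k)\|\le\rho/2$, then $\Theta(x,k)\in\{0,1\}$. This value is $0$ when $k=0$ and $1$ when $k=7$.*

*Proof.* Put $\rho=1/400$. Call $x$ *almost critical* for a function if the gradient at $x$ has norm at most $\rho/2$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. For $a>0$ define the well
$$
\psi_a(y)=-\int_{\|y\|}^\infty\chi(t/a)\,t\,dt,\qquad\text{so that}\qquad \nabla\psi_a(y)=\chi(\|y\|/a)\,y .
$$
It vanishes for $\|y\|\ge2a$.

**Step 1. Fixed wells.** Put $m_0=0$. For $i\ge1$, put $c_i=10e_i$ and $m_i=9.5e_i$, and let $\Sigma_i$ be the segment $[8e_i,9e_i]$. Set
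$$
\Sigma=\bigcup_{i\ge1}\Sigma_i,\qquad U(x)=19\sum_{i\ge1}\psi_1(x-c_i),\qquad \Psi_0(x)=\tfrac12\|x\|^2+U(x).
$$
We claim:
$$
\text{an almost critical point of }\Psi_0\text{ is within }\rho/2\text{ of some }m_i\text{ or within }\rho\text{ of some }\Sigma_i. \tag{3.1}
$$
If $\|x-c_i\|\ge2$ for all $i$, then $\nabla\Psi_0(x)=x-m_0$. If $\|x-c_i\|\le1$, then $\nabla\Psi_0(x)=20(x-m_i)$. If $1\le\|x-c_i\|\le2$, then
$$
\nabla\Psi_0(x)=(1+\mu)\Big(x-\frac{\mu}{1+\mu}c_i\Big)\quad\text{for some }\mu\ge0 .
$$
In this last case an almost critical $x$ is within $\rho/2$ of a point of $[0,c_i]$ whose distance from $c_i$ lies in $[1-\rho/2,2+\rho/2]$. That point is within $\rho/2$ of $\Sigma_i$. This proves (3.1).

**Step 2. Moving wells.** For $i\ge0$ and $t\in[0,1]$ let
$$
q_i(t)=(1-t)m_i+t\,m_{i+1}+t(1-t)e_0 .
$$
For $i<j$, the $e_{j+1}$-coordinate of $q_j(t)-q_i(t)$ is $9.5t$, and its $e_j$-coordinate is $9.5(1-t)$ or $9.5(1-2t)$. Hence $\|q_i(t)-q_j(t)\|>3$.

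Moreover, $\operatorname{dist}(q_i(t),\Sigma)\ge4\rho$. If $\min\{t,1-t\}\le1/60$, this follows from $\|q_i'\|<15$ and $\operatorname{dist}(m_j,\Sigma)\ge1/2$ for all $j$. Otherwise the $e_0$-coordinate of $q_i(t)$ exceeds $1/100$.

Define
$$
V_t(x)=\frac{102}{\rho}\sum_{i\ge0}\psi_\rho(x-q_i(t)),
$$
$$
\theta_t(x)=1-\sum_{i\ge0}\chi\Big(\frac{2\|x-q_i(t)\|}{\rho}\Big)-\sum_{i\ge1}\chi\Big(\frac{\operatorname{dist}(x,\Sigma_i)}{\rho}\Big).
$$
The terms subtracted in $\theta_t$ have disjoint supports, so $0\le\theta_t\le1$.

Let $x$ be almost critical for $\Psi_0+V_t$. We show that $\theta_t(x)\in\{0,1\}$.

- Suppose that $\|x-q_i(t)\|\le2\rho$ for some $i$. Then the second sum in $\theta_t(x)$ vanishes, and $\|\nabla\Psi_0(x)\|\le\|x\|+38<50$. On the shell $\rho/2\le\|x-q_i(t)\|\le\rho$ we have $\|\nabla V_t\|\ge51$, so $x$ is not in this shell. Thus the first sum equals $0$ or $1$.
- Otherwise the first sum and $\nabla V_t(x)$ vanish, and (3.1) applies. We get $\theta_t(x)=1$ if $x$ is within $\rho/2$ of some $m_j$, and $\theta_t(x)=0$ if it is within $\rho$ of some $\Sigma_j$.

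**Step 3. The ends of the motion.** Let $t\in\{0,1\}$. Then each $q_i(t)$ equals some $m_j$, which we call occupied. Within distance $2\rho$ of an occupied $m_j$, the gradient of $\Psi_0+V_t$ is $\mu(x-m_j)$ with $\mu\ge1$. So in the first case of Step 2 we have $\|x-m_j\|\le\rho/2$ and $\theta_t(x)=0$.

It follows that an almost critical point has $\theta_t(x)=1$ exactly when it is within $\rho/2$ of an unoccupied $m_j$. At $t=0$ every $m_j$ is occupied. At $t=1$ only $m_0=0$ is unoccupied, and all other almost critical points have norm greater than $2$. Therefore, at the respective almost critical points,
$$
\theta_0(x)=0,\qquad\theta_1(x)=\chi(\|x\|). \tag{3.2}
$$

**Step 4. Assembly.** Fix a smooth $\vartheta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $k\in[j,j+1]$, put $s=\vartheta(k-j)$ and define $\Psi$ and $\Theta$ by the table.

| $j$ | $\Psi-\frac12\Vert x\Vert^2$ | $\Theta$ |
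|---|---|---|
| 0 | $sU$ | $0$ |
| 1 | $U+sV_0$ | $0$ |
| 2 | $U+V_0$ | $s\theta_0$ |
| 3 | $U+V_s$ | $\theta_s$ |
| 4 | $U+V_1$ | $(1-s)\theta_1+s\chi(\Vert x\Vert)$ |
| 5 | $U+(1-s)V_1$ | $\chi(\Vert x\Vert)$ |
| 6 | $(1-s)U$ | $\chi(\Vert x\Vert)$ |

Consecutive rows agree near the integers. In each series above, the supports are uniformly separated, and the terms have bounded Lipschitz gradients with constants independent of $i$. For the terms involving $\Sigma_i$, this follows from
$$
\nabla\operatorname{dist}(x,\Sigma_i)=\frac{x-P_{\Sigma_i}x}{\operatorname{dist}(x,\Sigma_i)},
$$
which is needed only at distance at least $\rho$. All wells are supported in $\|x\|\le12$. This proves (1).

Property (2) is trivial in rows 0 and 1. It follows from (3.2) in rows 2 and 4, and from Step 2 in row 3. In rows 5 and 6 we have $\nabla_x\Psi=x$ for $\|x\|\le8$, so an almost critical point has norm at most $\rho/2$ or greater than $8$. At $k=7$ only the first possibility remains. ∎

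**Remark 3.1.** In finite dimensions the conclusion would contradict Browder's continuation theorem [6]. The proof avoids this by moving each small well to the next fixed well, so that the first is vacated and there is no last one. This shift is a form of the Eilenberg–Mazur swindle [15].

Let $Y=X\times\mathbb R^2$, with points $z=(x,k,l)$. Define a feasible set and a rank-one operator by
$$
Q=\{x:\|x\|\le13\}\times[0,7]\times[-1,1],\qquad \mathcal N(x,k,l)=(0,l,0).
$$

**Lemma 3.2.** *There is a function $h$ with Lipschitz gradient on $Q$ such that $F=\nabla h+\mathcal N$ satisfies $\Gamma(Q,F)>0$.*

*Proof.* Choose $\kappa>2\sup|\partial_k\Psi|$, and put
$$
\beta=l+\tfrac12-\Theta(x,k),\qquad h=\kappa^{-1}\big(\Psi+\tfrac12\beta^2\big).
$$
Then $\nabla h$ is Lipschitz on $Q$, and
$$
\kappa F=\big(\nabla_x\Psi-\beta\nabla_x\Theta,\ \ \partial_k\Psi-\beta\,\partial_k\Theta+\kappa l,\ \ \beta\big).
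$$
Suppose that $\Gamma(Q,F)=0$. By Lemma 2.1(2), there are $z_n=(x_n,k_n,l_n)\in Q$ and $\nu_n\in N_Q(z_n)$ with $\kappa Fz_n+\nu_n\to0$.

The third component of $\nu_n$ vanishes unless $l_n=\pm1$, and then it cannot have the sign opposite to $\beta(z_n)$. Hence $\beta(z_n)\to0$.

The first component of $\nu_n$ vanishes unless $\|x_n\|=13$, and then it is a nonnegative multiple of $x_n=\nabla_x\Psi(x_n,k_n)$. Hence $\nabla_x\Psi(x_n,k_n)\to0$. By Lemma 3.1 we may pass to a subsequence on which $\Theta(x_n,k_n)$ is constantly $0$ or constantly $1$.

If the value is $1$, then $l_n\to1/2$. The second component of $\kappa Fz_n$ is then eventually above a positive constant. So the second component of $\nu_n$ is negative, which forces $k_n=0$. If the value is $0$, the same argument gives $l_n\to-1/2$ and $k_n=7$. Both cases contradict Lemma 3.1(2). ∎

We now transfer this example to a given mapping. Assumptions (C1)–(C3) are not needed here.

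**Theorem 3.1.** *Let $\mathcal A$ be essentially negative at $p$, with derivative $D$, and let $\mathcal Ap\ne0$. Suppose that $\langle Dv,w\rangle\ne\langle Dw,v\rangle$ for some $v,w$ orthogonal to $\mathcal Ap$. Then every neighborhood of $p$ contains a separable feasible set $C$ with $\Gamma(C,\mathcal A)>0$. If $\mathcal A$ is Lipschitz on $H$, then also $\inf_Hr_C>0$.*

*Proof.* Rescale $w$ so that $\langle Dw,v\rangle-\langle Dv,w\rangle=1$.

**Claim 1.** *There are a bounded linear map $T:Y\to E+\operatorname{span}\{v,w\}$, a number $\tau>0$ and a convex function $g$ with Lipschitz gradient on $Q$ such that*
$$
T^*\mathcal Ap=0,\qquad T^*DT+\nabla g=\tau F\quad\text{on }Q. \tag{3.3}
$$

Choose orthonormal vectors $f_1,f_2,\dots\in E$ inductively. We require $f_j$ to be orthogonal to $\mathcal Ap$, and to $Dy$ and $D^*y$ for every $y\in\{v,w,f_1,\dots,f_{j-1}\}$. Each step imposes only finitely many linear conditions.

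Let $T_0:Y\to E$ be the isometry that sends an orthonormal basis of $Y$ to $(f_j)$. Then $\Lambda=T_0^*DT_0$ is diagonal, hence self-adjoint, and $\Lambda\le-cI$ by (E1).

Put $T_1(x,k,l)=kv+lw$ and $\mathcal N_1=T_1^*DT_1$. By the normalization of $w$, the operator $\mathcal N_1-\mathcal N$ is self-adjoint. Therefore
$$
F=\nabla h_1+\mathcal N_1,\qquad\text{where } h_1(z)=h(z)-\tfrac12\langle(\mathcal N_1-\mathcal N)z,z\rangle .
$$
Take $\tau>0$ with $\tau\operatorname{Lip}(\nabla h_1)\le c$, and set
$$
T=T_0+\sqrt\tau\,T_1,\qquad g(z)=\tau h_1(z)-\tfrac12\langle\Lambda z,z\rangle .
$$
Then $\nabla g$ is monotone on $Q$, so $g$ is convex. The choice of $(f_j)$ gives $T^*\mathcal Ap=0$ and $T_0^*DT_1=T_1^*DT_0=0$. Thus $T^*DT=\Lambda+\tau\mathcal N_1$, and (3.3) follows.

**Claim 2.** *Let*
$$
\widehat Q=\{(z,\zeta):z\in Q,\ g(z)\le\zeta\le\sup\nolimits_Qg\},\qquad\widehat F(z,\zeta)=(T^*DTz,\,1).
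$$
*Then $\widehat Q$ is a feasible set and $\Gamma(\widehat Q,\widehat F)>0$.*

Feasibility holds because $g$ is convex, continuous and bounded on $Q$. Put $a=\Gamma(Q,F)/2$, which is positive by Lemma 3.2.

Given $(z,\zeta)\in\widehat Q$, choose $y\in Q$ with $\langle Fz,z-y\rangle\ge a$. For $s\in(0,1]$ put $z'=z+s(y-z)$. Then $(z',g(z'))\in\widehat Q$, and (3.3) gives
$$
\begin{aligned}
\big\langle\widehat F(z,\zeta),(z,\zeta)-(z',g(z'))\big\rangle
&\ge\langle T^*DTz,z-z'\rangle+g(z)-g(z')\\
&\ge s\tau a-\tfrac12s^2\operatorname{Lip}(\nabla g)\,(\operatorname{diam}Q)^2 .
\end{aligned}
$$
For a small fixed $s$, this is a positive constant independent of $(z,\zeta)$.

**Claim 3.** *For small $\lambda>0$, the set $C_\lambda=p+S_\lambda(\widehat Q)$ has the required properties, where*
$$
S_\lambda(z,\zeta)=\lambda Tz+\lambda^2\zeta\,\mathbf n,\qquad\mathbf n=\mathcal Ap/\|\mathcal Ap\|^2 .
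$$

Write $u=p+S_\lambda(z,\zeta)$. Since $T^*\mathcal Ap=0$,
$$
\lambda^{-2}S_\lambda^*\mathcal Au=\Big(T^*\,\frac{\mathcal Au-\mathcal Ap}{\lambda},\ \langle\mathcal Au,\mathbf n\rangle\Big).
$$
By Lipschitz continuity, omitting $\lambda^2\zeta\mathbf n$ from $u$ changes the first component by $O(\lambda)$, and the second component is $1+O(\lambda)$. Together with (E2), this shows that the expression tends to $\widehat F(z,\zeta)$ uniformly on $\widehat Q$. By (G1) and (G2),
$$
\lambda^{-2}\Gamma(C_\lambda,\mathcal A)\to\Gamma(\widehat Q,\widehat F)>0 .
$$
The sets $C_\lambda$ are feasible and separable, and they shrink to $p$. The assertion about $r_C$ follows from Lemma 2.1(1). ∎

**Theorem 3.2.** *Let $\mathcal A=\mathcal M+\mathcal K$ satisfy (C1)–(C3). The following statements are equivalent.*

- **(a)** *$\mathcal A$ is approximately solvable.*
- **(b)** *For all $R,\varepsilon>0$, there are $N$ and a deterministic $N$-projection algorithm that achieves $r_C(\hat x)\le\varepsilon$ for every feasible set $C\subset\mathbb B_R$.*
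- **(c)** *For all $R,\varepsilon>0$, there are $N$ and a randomized $N$-projection algorithm that achieves $r_C(\hat x)\le\varepsilon$ with probability at least $1/2$ for every compact feasible set $C\subset\mathbb B_R$.*
- **(d)** *Either $\mathcal A$ is a gradient, or $\mathcal M$ is the sum of a monotone and a compact linear operator in case (i), or $B$ is monotone in case (ii).*

*Proof.* Clearly (b) implies (a) and (c). We show that (d) implies (b), and that (a) and (c) both fail when (d) fails. Let $L>0$ be a Lipschitz constant of $\mathcal A$.

**Claim 1.** *Statement (d) implies (b).*

Suppose that $\mathcal A=\nabla\Phi$. Run (PGM) from $P_C0$ with $\gamma=1/L$. Then
$$
\Phi(x_{n+1})\le\Phi(x_n)-\tfrac L2\|x_{n+1}-x_n\|^2,\qquad r_C(x_{n+1})\le2L\|x_{n+1}-x_n\| .
$$
Since $\Phi$ is bounded on $\mathbb B_R$, a step with $2L\|x_{n+1}-x_n\|\le\varepsilon$ occurs within a number of iterations independent of $C$.

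In the remaining cases, $\mathcal A=\mathcal M_0+\mathcal K_0$, where $\mathcal M_0$ is monotone and Lipschitz and $\mathcal K_0$ is completely continuous. Fix $\mu>0$. For $a\in H$, let $J(a)$ be the unique solution on $C$ for the strongly monotone mapping $\mathcal M_0+\mu I+a$. The map $J$ is $1/\mu$-Lipschitz. By Schauder's theorem, $J\circ\mathcal K_0$ has a fixed point $x^*\in C$. This point solves the problem for $\mathcal A+\mu I$, so $r_C(x^*)\le\mu R$.

Take a finite $\mu^2$-net $\{a_j\}$ of the compact set $\mathcal K_0(\mathbb B_R)$. Some $J(a_j)$ lies within $\mu$ of $x^*$. With a suitable step, (PGM) for $\mathcal M_0+\mu I+a_j$ is a contraction whose factor does not depend on $C$. So each $J(a_j)$ can be computed to accuracy $\mu$ with a number of projections independent of $C$.

Output the computed point of least residual. Its residual is at most $\mu R+2(2+L)\mu$, which is at most $\varepsilon$ for small $\mu$.

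From now on, suppose that (d) fails. Write $W(u)=\mathcal A'(u)-\mathcal A'(u)^*$, where $\mathcal A'$ is the Gâteaux derivative.

**Claim 2.** *There are $u,v,w\in H$ and a sequence $p_n\rightharpoonup u$ such that:*

1. *$\mathcal A$ is essentially negative at every $p_n$;*
2. *$(\mathcal Ap_n)$ is bounded and has no convergent subsequence;*
3. *$W(p_n)v\to W(u)v$, $W(p_n)w\to W(u)w$ and $\langle W(u)v,w\rangle\ne0$.*

The functions $u\mapsto\langle\mathcal A'(u)v,w\rangle$ are continuous. If $W$ vanished everywhere, the Poincaré lemma on finite-dimensional subspaces would show that $\mathcal A$ is the gradient of $u\mapsto\int_0^1\langle\mathcal A(tu),u\rangle\,dt$. So we can choose $u,v,w$ with $\langle W(u)v,w\rangle\ne0$.

In case (i), Lemma 2.2 shows that $\mathcal A$ is essentially negative everywhere. It also provides an orthonormal sequence $(f_n)$ with $\|\mathcal Mf_n\|\ge c>0$. Take $p_n=u+f_n$. Since $\mathcal Mf_n\rightharpoonup0$, property 2 follows from (C2). Property 3 follows from (C3).

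In case (ii), choose $b$ and a unit vector $\xi$ with $\langle B'(b)\xi,\xi\rangle<0$. Then choose $\sigma>0$ with $B(b+\sigma\xi)\ne B(b-\sigma\xi)$. On a short interval $(0,2\eta)$, replace $u$ by $b$ and replace $v,w$ by $0$. For small $\eta$ we still have $\langle W(u)v,w\rangle\ne0$. Put
$$
p_n=u+\sigma\omega_n^{(\eta,2\eta)}\xi .
$$
Since $p_n=b$ on $(0,\eta)$, Lemmas 2.3 and 2.2(2) give property 1. The function $\mathcal Mp_n$ is the sum of a fixed function and
$$
\tfrac12\,\omega_n^{(\eta,2\eta)}\big(B(b+\sigma\xi)-B(b-\sigma\xi)\big),
$$
so (C2) gives property 2. Finally, $v$ and $w$ vanish wherever $p_n\ne u$. The contribution of $\mathcal M$ to $W(p_n)v$ and $W(p_n)w$ is therefore the same as at $u$, and (C3) gives property 3.

**Claim 3.** *There is a separable feasible set $C$ with $\inf_Hr_C>0$. In particular, (a) fails.*

Put $a_n=\mathcal Ap_n$ and $W_n=W(p_n)$. Suppose that Theorem 3.1 applies at none of the points $p_n$. Then for each $n$, either $a_n=0$ or the form $\langle W_n\cdot,\cdot\rangle$ vanishes on $a_n^\perp$. In both cases the alternating trilinear form
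$$
(x,y,z)\mapsto\langle a_n,x\rangle\langle W_ny,z\rangle+\langle a_n,y\rangle\langle W_nz,x\rangle+\langle a_n,z\rangle\langle W_nx,y\rangle
$$
vanishes whenever two of its arguments lie in $a_n^\perp$. This subspace has codimension at most one, so the form is zero. Taking $y=v$ and $z=w$ gives
$$
\langle W_nv,w\rangle\,a_n=\langle a_n,w\rangle W_nv-\langle a_n,v\rangle W_nw .
$$
By boundedness and property 3, the sequence $(a_n)$ then has a convergent subsequence. This contradicts property 2. Hence Theorem 3.1 applies at some $p_n$.

**Claim 4.** *Statement (c) fails.*

Take $C$ from Claim 3, and choose $R,\varepsilon>0$ with $C\subset\mathbb B_R$ and $r_C\ge2\varepsilon$ on $H$. Run any $N$-projection algorithm on $C$. The points
$$
P_Cx_1,\ \dots,\ P_Cx_N,\ P_C(\hat x-\mathcal A\hat x)
$$
are random elements of the complete separable metric space $C$, so their distributions are tight. Thus some compact set $K\subset C$ contains all of them with probability greater than $1/2$.

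The closed convex hull $C'$ of $K$ is a compact feasible subset of $C$. Whenever $P_Cx\in C'$, we have $P_{C'}x=P_Cx$. So on the event just described, the algorithm makes the same queries and gives the same output on $C'$ as on $C$. On this event $r_{C'}(\hat x)=r_C(\hat x)\ge2\varepsilon$. ∎

**Remark 3.2.** Every problem in (c) has an exact solution by Schauder's theorem. Assuming that solutions exist therefore does not remove the obstruction to a uniform bound.

**Remark 3.3.** A pseudomonotone mapping satisfies $\langle\mathcal A'(p)z,z\rangle\ge0$ for $z\perp\mathcal Ap$, so it is nowhere essentially negative. Under (C1)–(C3), Lemmas 2.2 and 2.3 therefore place it in the monotone part of (d).

Taking $\mathcal K$ constant gives the classification of affine mappings.

**Corollary 3.1.** *Let $M$ be a bounded linear operator on $H$ and let $b\in H$. The mapping $x\mapsto Mx+b$ is approximately solvable if and only if $M$ is self-adjoint or is the sum of a monotone and a compact linear operator.*

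For superposition operators no smoothness is needed, and one algorithm covers both cases.

**Corollary 3.2.** *Let $B:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz, and let $(\mathcal Au)(t)=B(u(t))$ on $L^2(0,1;\mathbb R^d)$. The following statements are equivalent.*

1. *$\mathcal A$ is approximately solvable.*
2. *$B$ is monotone or a gradient.*
3. *On every feasible set, every run of (ViTEGM) with $0<\gamma_1L\le\min\{\phi,1/8\}$ satisfies $\liminf r_C(x_n)=0$.*

*Proof.* Clearly (3) implies (1).

Suppose that (2) fails. By Rademacher's theorem and mollification, $B$ has points of differentiability $b_1,b_2,b_3$ such that $B'(b_1)$ is not positive semidefinite, $B'(b_2)$ is not symmetric, and $B(b_3)\ne0$. Let $p$ take these values on three intervals $I_1,I_2,I_3$ that partition $(0,1)$. Then $\mathcal Ap\ne0$, and $\mathcal A$ is essentially negative at $p$ by Lemma 2.3.

The functions $v=\omega_1^{I_2}\xi$ and $w=\omega_1^{I_2}\xi'$ are orthogonal to $\mathcal Ap$. For suitable $\xi,\xi'$ they satisfy the remaining hypothesis of Theorem 3.1. Hence (1) fails.

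Now assume (2). Since $\gamma_1L\le\phi$, the step is constant, say $\gamma_n=\gamma$. For a fixed $c\in C$,
$$
\|s_{n+1}-c\|\le\tfrac18\|s_n-c\|+2\operatorname{diam}C+\|f(c)-c\|+\epsilon_{n+1}.
$$
So the iterates are bounded, and $\sigma_n:=\|s_{n+1}-z_n\|\to0$. By Lemma 2.1(1), it suffices to prove that $\liminf\|s_n-y_n\|=0$.

If $B$ is monotone, a solution $u$ exists, because a monotone Lipschitz mapping has a solution on every feasible set [10]. Tseng's inequality [19] (see also [18, Lemma 3.3]) states that
$$
\|z_n-u\|^2\le\|s_n-u\|^2-(1-\gamma^2L^2)\|s_n-y_n\|^2 .
$$
Since $\|s_{n+1}-u\|^2\le\|z_n-u\|^2+O(\sigma_n)$, summation gives $\sum_{n\le N}\|s_n-y_n\|^2=o(N)$.

If $B$ is a gradient, then $\mathcal A=\nabla\Phi$ for some $\Phi$, and we use a descent argument in the spirit of [4]. Put $a_n=\|s_{n+1}-y_n\|$ and $d_n=\|y_{n+1}-y_n\|$. Then
$$
\|s_{n+1}-y_{n+1}\|\le a_n+d_n,\qquad a_{n+1}\le\tfrac18(a_n+d_n)+\sigma_{n+1}.
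$$
The point $y_{n+1}$ is the projection of a point within $2a_n$ of $y_n-\gamma\mathcal Ay_n$. The projection inequality and the descent lemma give
$$
\gamma\big(\Phi(y_{n+1})-\Phi(y_n)\big)\le-\tfrac{15}{16}d_n^2+2a_nd_n\le-\tfrac14d_n^2+2a_n^2 .
$$
Hence the bounded sequence $\mathcal E_n=\gamma\Phi(y_n)+3a_n^2$ satisfies
$$
\mathcal E_{n+1}\le\mathcal E_n-\tfrac1{10}(a_n^2+d_n^2)+9\sigma_{n+1}^2 .
$$
Summation again gives $\sum_{n\le N}\|s_n-y_n\|^2=o(N)$. ∎

## 4. Applications to optimal control problems

Consider the system $\dot x=P(t)x+Z(t)u$ on $[0,1]$, with continuous matrices and a fixed initial state. Its terminal state is $x(1)=\bar x+Su\in\mathbb R^m$, where $S$ is bounded and linear. Assume that the system is controllable, so that $S$ is onto.

**Example 4.1.** Let $B:\mathbb R^d\to\mathbb R^d$ and $G:\mathbb R^m\to\mathbb R^m$ be $C^1$ with bounded derivatives. Define
$$
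(\mathcal Au)(t)=B(u(t))+Z(t)^{\mathsf T}\pi(t),\qquad\dot\pi=-P(t)^{\mathsf T}\pi,\qquad\pi(1)=G(x(1)).
$$
If $B=\nabla\ell$ and $G=\nabla\Phi$, then (VIP) is the first-order condition for minimizing $\Phi(x(1))+\int_0^1\ell(u)\,dt$ over $C$. General $B$ and $G$ arise when several players steer separate blocks of the state and have different costs.

Here $\mathcal Ku=S^*G(\bar x+Su)$ satisfies (C2) and (C3), because $S$ has finite rank.

If $\mathcal A$ is a gradient, then its derivative is self-adjoint. At a constant control $b$, multiplication by $B'(b)-B'(b)^{\mathsf T}$ then has finite rank, and so it is zero. Since $S$ is onto, $G'$ is symmetric as well. Theorem 3.2 therefore yields:

> *The mapping $\mathcal A$ is approximately solvable if and only if $B$ is monotone, or both $B$ and $G$ are gradients.*

In this class, a nonconvex control cost is therefore admissible for all feasible sets only if the problem has a potential.

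**Example 4.2.** Take the double integrator $\dot x_1=x_2$, $\dot x_2=u$ on $[0,2]$, with $x(0)=0$ and $Su=x(2)$. Let
$$
\mathcal Au=\alpha u+S^*G(Su),\qquad G(x)=(-1-\beta x_2,\ 2x_2+\beta x_1).
$$
For $\alpha=\beta=0$, this is the gradient of the cost $-x_1(2)+x_2(2)^2$ used in [18, Example 4.5].

By Corollary 3.1, $\mathcal A$ is approximately solvable exactly when $\alpha\ge0$ or $\beta=0$. If $\alpha<0$ and $\beta\ne0$, however small, some feasible set has residual bounded away from zero. Yet this mapping is Lipschitz and sequentially weakly continuous, and its skew part has rank two.

**Remark 4.1.** The sets produced by Theorem 3.1 are general convex sets. We make no negative claim about pointwise constraints such as $|u(t)|\le1$. Also, the bound in Theorem 3.2(b) can involve a covering number, and we do not claim that it is polynomial in $1/\varepsilon$.

## 5. The conclusion

For continuous affine mappings, and more generally under (C1)–(C3), we determined when a variational inequality has approximate solutions on every feasible set. The mapping must be a gradient or be monotone up to a compact perturbation. The same condition decides whether any algorithm can work with a number of projections that is uniform over the feasible sets in a ball. For Lipschitz superposition operators, the inertial Tseng algorithm with a small initial step already reaches this limit. For arbitrary Lipschitz mappings, Theorem 3.1 gives a necessary condition, and we leave a complete classification open.
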